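# Reversing the Kolmogorov–Smirnov Estimate for Stochastic Programs with Complete Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Römisch and Schultz bounded the change of optimal solutions to a stochastic program with complete recourse by a subgradient distance of the underlying measures. They bounded that distance, in turn, by Kolmogorov–Smirnov distances attached to the optimal bases. We ask how much the second step gives away. We consider random right-hand sides of dimension $s\ge2$ and a strictly dual feasible second stage without redundant columns, and we take both distances over the whole space. For distributions with $n$ scenarios, the worst ratio of the two distances is bounded, or grows exactly linearly in $n$, or is eventually infinite. The estimate can be reversed if and only if the columns of the recourse matrix lie on $s+1$ lines in general position and an explicit alternating sum of recourse costs is nonzero. Otherwise it cannot be reversed with any modulus of continuity. We also determine all models whose subgradient distance is equivalent to a finite sum of Kolmogorov–Smirnov distances in arbitrary linear coordinates. Finally, for recourse matrices in general position, two cost vectors give comparable subgradient distances only if their dual polytopes are homothetic.

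**Key words.** complete recourse, subgradient distance, Kolmogorov–Smirnov distance, scenario approximation, Lovász extension

**AMS subject classifications.** 90C15, 90C31, 60E15, 52B11

## 1. Introduction

Consider the two-stage problem

$$\min\{g(x)+Q_\mu(Ax):x\in X\},\tag{1.1}$$

with $g$ convex, $X$ nonempty, closed and convex, and

$$Q_\mu(\zeta)=\int_{\mathbb R^s}Q(z-\zeta)\,\mu(dz),\qquad Q(t)=\min\{q^Ty:Wy=t,\ y\ge0\}.\tag{1.2}$$

Here $W$ is an $s\times\bar m$ matrix, and $\mu$ belongs to the set $\mathcal M_1$ of Borel probability measures on $\mathbb R^s$ with finite first moment.

Building on Shapiro [15], Römisch and Schultz [14] proved Lipschitz stability of the solution set of (1.1) for convex quadratic $g$, polyhedral $X$ and locally strongly convex $Q_\mu$. They measured perturbations by a subgradient distance. Its global form is

$$d(\mu,\nu)=\sup\{\|z^*\|:z^*\in\partial(Q_\mu-Q_\nu)(\zeta),\ \zeta\in\mathbb R^s\},\tag{1.3}$$

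where $\partial$ is Clarke's subdifferential. Thus $d(\mu,\nu)$ is the Lipschitz constant of $Q_\mu-Q_\nu$.

To estimate $d$, they chose basis submatrices $B_1,\dots,B_\ell$ of $W$ whose cones $K_i=B_i(\mathbb R^s_+)$ cover $\mathbb R^s$, have disjoint interiors, and are linearity regions of $Q$. For a simplicial cone $K=B(\mathbb R^s_+)$, with $B$ nonsingular, put

$$\kappa_K(\mu,\nu)=\sup_{\zeta\in\mathbb R^s}|\mu(\zeta+K)-\nu(\zeta+K)|.$$

This is the Kolmogorov–Smirnov distance between the two laws of $-B^{-1}z$. The argument of [14, Corollary 2.5 and Remark 2.7] gives

$$d(\mu,\nu)\le C\,\kappa(\mu,\nu),\qquad\text{where }\kappa=\sum_{i=1}^{\ell}\kappa_{K_i}.\tag{1.4}$$

All asymptotic results in [14] pass through this estimate.

The distance $d$ is exactly the worst normalized error of the optimal decision over strongly convex first stages (Proposition 3.1). So it is natural to ask whether (1.4) can be reversed. Must a distribution that yields good decisions be close to the true one in the Kolmogorov–Smirnov sense? The answer is sensitive to the data.

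*Example 1.1.* Let $s=2$, and let $W$ have the columns $\pm(1,0)^T$, $\pm(0,1)^T$, $\pm(1,1)^T$. The column $(1,1)^T$ costs $1+\theta$, and the others cost $1$.

- If $\theta=0$, then $Q(t)=\frac12(|t_1|+|t_2|+|t_1-t_2|)$. The distance $d$ depends only on three marginals and is not a metric.
- If $0<\theta<1$, then $\kappa\le Cd$.
- If $0\le\theta<1$ and the column $(1,-1)^T$ is added at cost $3/2$, then $d$ is a metric with the same convergent sequences as $\kappa$. Yet no inequality $\kappa\le\omega(d)$ with $\omega(0+)=0$ holds.

These claims are verified in Example 2.11.

Under the standing assumptions of §2, we show that every model has one of three types (Theorem 2.7). The type is decided by a rational function $R$ and by the number $k$ of lines spanned by the columns of $W$. On distributions with $n$ scenarios, the worst ratio $\kappa/d$ is

- infinite for large $n$ if $R\equiv0$;
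- of exact order $n$ if $R\not\equiv0$ and $k\ge s+2$;
- bounded if $R\not\equiv0$ and $k=s+1$.

Theorem 2.8 allows arbitrary simplicial cones in place of the $K_i$. An equivalent sum of Kolmogorov–Smirnov distances then exists precisely when $Q$ is, in suitable coordinates, a Lovász extension whose top Möbius coefficient is nonzero. Both results rest on Theorem 2.2, which identifies all conical step functions whose integrals are controlled by $d$. In §3 we show that, for $W$ in general position, accuracy of decisions under one cost vector gives no vanishing error bound under any essentially different one.

The stability theory in [4, 13, 14, 15], and work on problem-dependent distances such as [7, 12], bounds errors from above by distances of measures. We know of no earlier classification of the models for which (1.4) is reversible.

The qualitative question whether convolution with a power of a norm determines a measure is classical. Gorin and Koldobskii [5] treated it by Fourier methods and found the role of the parity of the dimension for the maximum norm. For Konen's differential equation in the Euclidean case, see [6]. Our criterion for $d$ to be a metric is a polyhedral version of these arguments. Our contribution is the quantitative comparison.

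Theorem 2.2 is in the spirit of the non-inequalities of de Leeuw and Mirkil [3] and Ornstein [11] for differential operators, and the superposition of many scales is borrowed from that subject. The additional feature here is that all faces of the dual polytope contribute. We also use the rational valuation of cones [8], Lovász extensions [9], and their Möbius expansions (cf. [1]). Up to sign, $R$ is the reduced canonical form of Baumbach, Freyer, Weigert and Winter [2].

## 2. Reverse estimates

Throughout, $s\ge2$ and $D=\{u\in\mathbb R^s:W^Tu\le q\}$. We assume:

(A1) $W(\mathbb R^{\bar m}_+)=\mathbb R^s$;

(A2) $W^T\bar u<q$ for some $\bar u$;

(A3) none of the inequalities defining $D$ is redundant.

Assumption (A2) is also used in [14, Proposition 2.13] to obtain strong convexity. Assumption (A3) can be arranged by deleting columns, which does not change $Q$.

Then $D$ is a full-dimensional polytope with support function $Q$. The columns $W_j$ are its facet normals, and $Q(W_j)=q_j$. On $K_i$ we have $Q(t)=v_i^Tt$ for a vertex $v_i$ of $D$. Every column occurs in some $B_i$. Indeed, it lies in some $K_i$ and spans an extreme ray of the normal cone at $v_i$, hence also of $K_i$.

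The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on the measures or on the integers $n,N$.

For a finite signed measure $\sigma$ and a bounded measurable function $f$, scalar or vector valued, put

$$\|f\|_\sigma=\operatorname*{ess\,sup}_{\zeta\in\mathbb R^s}\Big\|\int f(z-\zeta)\,\sigma(dz)\Big\|.$$

By Fubini's theorem this seminorm ignores changes of $f$ on Lebesgue null sets, and we identify functions that agree almost everywhere. It is invariant under translations of $f$. If $f_r\to f$ boundedly almost everywhere, the integrals converge in $L^1_{\rm loc}$, so that

$$\|f\|_\sigma\le\liminf_r\|f_r\|_\sigma.\tag{2.1}$$

We have $d(\mu,\nu)=\|\nabla Q\|_{\mu-\nu}$. We also have $\kappa_K(\mu,\nu)=\|1_K\|_{\mu-\nu}$, as one sees by approaching $\zeta$ from within $\zeta-\operatorname{int}K$.

Let $Q_F$ be the support function of a nonempty face $F$ of $D$; the case $F=D$ is included.

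**Lemma 2.1.** *For every face $F$, $\|\nabla Q_F\|_{\mu-\nu}\le d(\mu,\nu)$. In particular, if $[v,v+e]$ is an edge of $D$, then*

$$\|e\|\,\sup_{t\in\mathbb R}|(\mu-\nu)\{z:e^Tz\le t\}|\le d(\mu,\nu).\tag{2.2}$$

*Proof.* If $w$ exposes $F$, then $\nabla Q(z+rw)\to\nabla Q_F(z)$ almost everywhere as $r\to\infty$. Apply (2.1). For an edge, $\nabla Q_F=v+e\,1_{\{e^Tz>0\}}$. □

Let $\mathcal V$ be the linear span of all $Q_F$. It contains the linear functions, since the vertices span $\mathbb R^s$. Let $\mathcal L$ be the span of the first partial derivatives of functions in $\mathcal V$. A *step function* is a finite linear combination of indicator functions of polyhedral cones with apex $0$. Thus $\mathcal L$ is a finite-dimensional space of step functions containing the constants.

**Theorem 2.2.** *Let $f$ be a step function.*

(a) *If $f\in\mathcal L$, then $\|f\|_{\mu-\nu}\le C\,d(\mu,\nu)$ for all $\mu,\nu\in\mathcal M_1$.*

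(b) *If $f\notin\mathcal L$, then for every $N$ there are $\mu_N,\nu_N\in\mathcal M_1$, each supported on at most $CN$ points, with*

$$d(\mu_N,\nu_N)\le C/N\qquad\text{and}\qquad\|f\|_{\mu_N-\nu_N}\ge c.$$

*Proof.* Part (a) follows from Lemma 2.1.

For (b), let $\mathcal E$ be the set of differences of distinct vertices of $D$. Take a finite set $\mathcal H$ of hyperplanes through $0$ that contains every $e^\perp$, $e\in\mathcal E$, and is such that $f$ is constant on each open chamber of $\mathcal H$. The elements of $\mathcal L$ are constant on the chambers as well.

Pick one point in each chamber. By linear algebra, there is a signed measure $\tau$ on these points that annihilates $\mathcal L$ but not $f$. Its total mass is zero. After scaling, $\tau=\tau^+-\tau^-$ with probability measures $\tau^\pm$. Put

$$G(\zeta)=\int\nabla Q(z-\zeta)\,\tau(dz).$$

We claim that there is an $M>1$ such that

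$$G(\zeta)=0\quad\text{whenever }|e^T\zeta|\notin(1/M,M)\text{ for all }e\in\mathcal E.\tag{2.3}$$

Choose $0<a\le b$ with $a\le|e^Tz|\le b$ for all $e\in\mathcal E$ and $z\in\operatorname{supp}\tau$. For $\zeta$ as in (2.3), let $\mathcal E_0=\{e\in\mathcal E:|e^T\zeta|\le1/M\}$. Write $\zeta=\zeta'+\zeta''$, where $\zeta''$ is the orthogonal projection of $\zeta$ onto $\operatorname{span}\mathcal E_0$. There are only finitely many possible sets $\mathcal E_0$. Hence $|e^T\zeta''|\le C_0/M$ for all $e\in\mathcal E$, with $C_0$ depending only on $D$. Fix $M>1$ such that

$$C_0/M<a\qquad\text{and}\qquad M>b+2C_0/M.$$

Let $F$ be the face exposed by $-\zeta'$. For $z\in\operatorname{supp}\tau$, let $v=\nabla Q_F(z)$ be the vertex of $F$ that maximizes $v^Tz$. Let $v'$ be any other vertex of $D$, and put $e=v-v'$.

- If $v'\in F$, then $e^T\zeta'=0$ and $e^Tz\ge a$. So $e^T(z-\zeta)\ge a-C_0/M>0$.
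- If $v'\notin F$, then $e^T\zeta'<0$, and hence $e\notin\mathcal E_0$. So $-e^T\zeta'\ge M-C_0/M$, and $e^T(z-\zeta)\ge M-2C_0/M-b>0$.

Therefore $\nabla Q(z-\zeta)=\nabla Q_F(z)$ on $\operatorname{supp}\tau$. Since $\tau$ annihilates $\mathcal L$, this proves (2.3).

Let $\tau_r^\pm$ be the image of $\tau^\pm$ under $z\mapsto rz$. With $\rho=M^2$ and any $r>0$, define

$$\mu_N=\frac1N\sum_{n=1}^N\tau^+_{r\rho^n},\qquad\nu_N=\frac1N\sum_{n=1}^N\tau^-_{r\rho^n}.\tag{2.4}$$

By homogeneity,

$$\int\nabla Q(z-\zeta)\,(\mu_N-\nu_N)(dz)=\frac1N\sum_{n=1}^NG\big(\zeta/(r\rho^n)\big).$$

For fixed $\zeta$ and $e$, at most one $n$ satisfies $|e^T\zeta|/(r\rho^n)\in(1/M,M)$. By (2.3), at most $|\mathcal E|$ summands are nonzero. Thus $d(\mu_N,\nu_N)\le|\mathcal E|\operatorname{diam}(D)/N$.

On the other hand, for all $\zeta$ near $0$,

$$\int f(z-\zeta)\,(\mu_N-\nu_N)(dz)=\int f\,d\tau\ne0.\qquad\square$$

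To decide membership in $\mathcal L$, we use the valuation of [8], which can be constructed as follows. For $K=B(\mathbb R^s_+)$ we have, in the sense of distributions,

$$\prod_{b\in B}(b^T\nabla)\,1_K=|\det B|\,\delta_0,$$

where $b$ runs through the columns of $B$. Every step function $f$ is a linear combination of such indicators. Hence $L(\partial)f=p(\partial)\delta_0$ for some polynomials $L\ne0$ and $p$. Put $\Phi(f)=p/L$. This rational function does not depend on the choice of $L$, because the operators commute. The map $\Phi$ is linear, it vanishes on functions invariant along a line, and

$$\Phi(1_K)(\xi)=\frac{|\det B|}{\prod_{b\in B}b^T\xi}.\tag{2.5}$$

From now on, let $a_1,\dots,a_k$ be columns of $W$, one from each line spanned by a column, and let $L(\xi)=\prod_{j=1}^ka_j^T\xi$. Since $\nabla Q=\sum_iv_i1_{K_i}$, we have

$$L(\partial)\partial_jQ=p_j(\partial)\delta_0$$

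with polynomials $p_j$ that are homogeneous of degree $k-s$.

Equality of mixed derivatives gives $\xi_ip_j=\xi_jp_i$. As $s\ge2$, it follows that $p_j=\xi_jP$ for a single polynomial $P$. This polynomial is zero or homogeneous of degree $k-s-1$. Define $R=P/L$. Explicitly,

$$R(\xi)\,\xi=\sum_{i=1}^{\ell}\frac{|\det B_i|}{\prod_{b\in B_i}b^T\xi}\;v_i.\tag{2.6}$$

If $F\ne D$, then $\nabla Q_F$ is invariant along any direction normal to $F$. Therefore

$$\Phi(\mathcal L)=\{(a^T\xi)R(\xi):a\in\mathbb R^s\}.\tag{2.7}$$

**Lemma 2.3.** (a) *If $R\equiv0$, then $d(\mu,\nu)=0$ for two distinct measures supported on at most $2^k$ points.*

(b) *If $R\not\equiv0$, then $d$ is a metric, convergence in $d$ implies weak convergence, and*

$$|\mu(\{z_0\})-\nu(\{z_0\})|\le C\,d(\mu,\nu)\qquad\text{for all }z_0\in\mathbb R^s.$$

*Proof.* (a) Let $\sigma$ be the convolution of the measures $\delta_{a_j}-\delta_0$, $j=1,\dots,k$. It has mass zero, and its Fourier transform $\prod_j(\exp(\mathrm i a_j^T\xi)-1)$ is not identically zero. As distributions in $\zeta$,

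$$\int\nabla Q(z-\zeta)\,\sigma(dz)=\int_{[0,1]^k}(L(\partial)\nabla Q)\Big(\sum_jt_ja_j-\zeta\Big)\,dt=0.$$

Normalize the positive and negative parts of $\sigma$.

(b) For $\phi\in C_c^\infty$ we have $\partial_1Q*L(\partial)\phi=p_1(\partial)\phi$. Integration against $\mu-\nu$ gives

$$\Big|\int p_1(\partial)\phi\;d(\mu-\nu)\Big|\le d(\mu,\nu)\,\|L(\partial)\phi\|_{L^1}.\tag{2.8}$$

Suppose a finite signed measure annihilates all functions $p_1(\partial)\phi$. Its Fourier transform is continuous and vanishes off the zero set of a nonzero polynomial, so the measure is zero. Hence $d$ is a metric. If $d(\mu_n,\mu)\to0$, the same argument shows that every vague cluster point of $(\mu_n)$ equals $\mu$. This is weak convergence.

Finally, choose $\phi$ with $(p_1(\partial)\phi)(0)=1$, and apply (2.8) to $r^{k-s}\phi((z-z_0)/r)$. The right-hand side does not depend on $r$. As $r\to0$, the left-hand side tends to $|(\mu-\nu)(\{z_0\})|$. □

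*Remark 2.4.* For $x\in\operatorname{int}D$, the canonical form of $D$ is

$$\int e^{x^Tz-Q(z)}dz=\sum_i\Phi(1_{K_i})(v_i-x).$$

By (2.6) and Euler's identity, the leading possible term in its expansion at infinity is $-R(-x)$. Thus $(-1)^sR$ is the reduced canonical form of [2], where its vanishing is studied geometrically. We do not use this identification.

We next describe the exceptional models. A *frame* is a family $w_0,\dots,w_s$ that spans $\mathbb R^s$ and has sum zero. The standard example consists of the unit vectors and $-(1,\dots,1)^T$.

Put $J=\{0,\dots,s\}$ and $w_T=\sum_{j\in T}w_j$ for $T\subset J$. Every $z$ has unique coordinates $t_j=t_j(z)$ with $z=\sum_jt_jw_j$ and $\sum_jt_j=0$. We say that $Q$ is of *Lovász type* for the frame if it is linear on each of the cones

$$\{z:t_{\pi(0)}\ge\dots\ge t_{\pi(s)}\},\qquad\pi\text{ a permutation of }J.\tag{2.9}$$

In other words, $t\mapsto Q(\sum_jt_jw_j)$ is the Lovász extension [9] of $T\mapsto Q(w_T)$. Put

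$$\beta=\sum_{T\subset J}(-1)^{|T|}Q(w_T).\tag{2.10}$$

**Lemma 2.5.** *If $1/R$ is a product of $s+1$ nonzero linear forms $w_j^T\xi$, then suitable nonzero multiples of $w_0,\dots,w_s$ form a frame.*

*Proof.* It suffices to show that any $s$ of these vectors are independent. Suppose that $\eta\ne0$ is orthogonal to $w_1,\dots,w_s$. Then $(w_0^T\xi)R(\xi)$ is a nonzero constant along a generic line with direction $\eta$. By (2.6), it is also a linear combination of the $\Phi(1_{K_i})$. Each of these tends to zero along such a line, because $B_i^T\eta\ne0$. This is a contradiction. □

**Lemma 2.6.** *Let $Q$ be of Lovász type for a frame, and let $O_i$ be the cone generated by the $w_j$, $j\ne i$.*

(a) *If $\beta=0$, then $R\equiv0$.*

(b) *If $\beta\ne0$, then $1_K\in\mathcal L$ for every simplicial cone $K$ generated by $s$ of the vectors $\pm w_j$.*

(c) *In either case, $d\le C\sum_{i\in J}\kappa_{O_i}$.*

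*Proof.* Put $m_S=\min_{j\in S}t_j$, with $m_\emptyset=0$, and let

$$y_S=\sum_{T\subset S}(-1)^{|S\setminus T|}Q(w_T).$$

Then $\sum_{S\subset T}y_S=Q(w_T)$. In particular, $y_\emptyset=0$ and $\sum_Sy_S=0$. Moreover $y_J=\pm\beta$.

For $S\ne\emptyset$ we have $m_S(w_T)=1_{\{S\subset T\}}-|T|/(s+1)$. Hence

$$Q=\sum_{S\subset J}y_Sm_S,\tag{2.11}$$

because both sides are linear on the cones (2.9) and agree at the vectors $w_T$, which generate these cones.

(a) If $j\notin S$, then $\nabla m_S$ is invariant along $w_j$. So $\Phi(\nabla Q)=y_J\Phi(\nabla m_J)$, which vanishes if $\beta=0$.

(b) For piecewise linear, positively homogeneous $h$, define through directional derivatives

$$(T_jh)(z)=h'(w_j;z)-h'(-w_j;z).$$

The function $Q_F'(w;\cdot)$ is the support function of a face of $F$. Thus the linear operator $T_j$ maps $\mathcal V$ into itself. It annihilates linear functions, and it annihilates $m_S$ if $j\notin S$. If $j\in S$, then $T_jm_S=m_{S\setminus\{j\}}$ modulo linear functions.

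Given $S\subset J$, apply to (2.11) all the $T_j$ with $j\notin S$. We obtain

$$y_Jm_S+\sum_{S'\subsetneq S}y_{S'\cup(J\setminus S)}\,m_{S'}\in\mathcal V.$$

Since $y_J\ne0$, induction on $|S|$ shows that every $m_S$ belongs to $\mathcal V$.

For $i\in S$, let $\chi_{i,S}$ be the indicator of $\{t_j\ge t_i\text{ for all }j\in S\}$. Then

$$w_i^T\nabla m_S=\chi_{i,S}-\frac1{s+1},\tag{2.12}$$

and so $\chi_{i,S}\in\mathcal L$.

Now $z=\sum_{j\ne i}(t_j-t_i)w_j$. Hence the cone generated by $\varepsilon_jw_j$, $j\ne i$, with signs $\varepsilon_j$, is $\{\varepsilon_j(t_j-t_i)\ge0\text{ for all }j\ne i\}$. Its indicator is a product of factors $1_{\{t_j\ge t_i\}}$ or $1-1_{\{t_j\ge t_i\}}$. Expanding the product gives a linear combination of the $\chi_{i,S}$.

(c) By (2.11) and (2.12), the partial derivatives of $Q$ are linear combinations of constants and the $\chi_{i,S}$. Also $\chi_{i,S}(z)=\lim_{r\to\infty}1_{O_i}(z+rw_{J\setminus S})$. Apply (2.1). □

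Let $\Gamma_n$ be the infimum of all constants $\Gamma$ such that $\kappa(\mu,\nu)\le\Gamma d(\mu,\nu)$ whenever $\mu$ and $\nu$ are each supported on at most $n$ points. We put $\Gamma_n=\infty$ if there is no such constant.

**Theorem 2.7.** *Suppose $s\ge2$ and (A1)–(A3). Exactly one of the following holds.*

(I) *$R\equiv0$. Then $d$ is not a metric, and $\Gamma_n=\infty$ for $n\ge2^k$.*

(II) *$R\not\equiv0$ and $k\ge s+2$. Then $d$ is a metric and $cn\le\Gamma_n\le Cn$ for all $n$. Moreover, there are finitely supported $\mu_N,\nu_N$ with $d(\mu_N,\nu_N)\to0$ and $\kappa(\mu_N,\nu_N)\ge c$.*

(III) *$R\not\equiv0$ and $k=s+1$. Then $cd\le\kappa\le Cd$ on $\mathcal M_1\times\mathcal M_1$.*

*Case (III) occurs if and only if there is a frame with $\beta\ne0$ such that every column of $W$ is a multiple of a frame vector.*

*Proof.* If $R\not\equiv0$, then $k-s-1=\deg P\ge0$, so the cases are exhaustive. Case (I) follows from Lemma 2.3(a), since $\kappa$ is a metric.

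In case (II), suppose that $1_{K_i}\in\mathcal L$ for every $i$. By (2.7), $\Phi(1_{K_i})=(u_i^T\xi)R$ with vectors $u_i\ne0$. For $i=1$, formula (2.5) shows that $1/R$ is a product of $s+1$ linear forms. For arbitrary $i$, unique factorization then shows that each $b^T\xi$, $b\in B_i$, is proportional to one of these forms. Every column occurs in some basis, so $k\le s+1$, a contradiction.

Hence some $1_{K_i}$ is not in $\mathcal L$. Theorem 2.2(b) gives the required sequences and $\Gamma_n\ge cn$ for large $n$. Since $\Gamma_n\ge\Gamma_1>0$, this extends to all $n$. For the upper bound, sum the estimate for atoms in Lemma 2.3(b) over at most $2n$ points.

Next, suppose that all columns are multiples of the vectors of a frame. Each $K_i$ is then a union of cones (2.9), so $Q$ is of Lovász type. If $\beta\ne0$, Lemma 2.6(b) and Theorem 2.2(a) give $\kappa\le Cd$. This excludes cases (I) and (II), and (1.4) gives the other inequality.

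Conversely, in case (III) the polynomial $P$ is a nonzero constant. By Lemma 2.5, multiples of $a_1,\dots,a_{s+1}$ form a frame. As just seen, $Q$ is of Lovász type for it, and Lemma 2.6(a) gives $\beta\ne0$. □

Up to a change of coordinates and scaling of columns, every model of type (III) therefore uses only simple recourse activities and the joint activities $\pm(1,\dots,1)^T$.

One might hope to repair the loss in (1.4) by choosing other cones. The next theorem says exactly when this is possible.

**Theorem 2.8.** *Suppose $s\ge2$ and (A1)–(A3). The following are equivalent.*

(i) *There is a finite nonempty family $\mathcal K$ of full-dimensional simplicial cones such that $cd\le\sum_{K\in\mathcal K}\kappa_K\le Cd$ on $\mathcal M_1\times\mathcal M_1$.*

(ii) *$Q$ is of Lovász type for some frame with $\beta\ne0$.*

*In this case one may take $\mathcal K=\{O_0,\dots,O_s\}$.*

*Proof.* Lemma 2.6 and Theorem 2.2(a) show that (ii) implies (i) with this family.

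Assume (i). By Theorem 2.2(b), $1_K\in\mathcal L$ for every $K\in\mathcal K$. As in the preceding proof, $1/R$ is a product of $s+1$ linear forms. By Lemma 2.5 and unique factorization, there is a frame such that each $K\in\mathcal K$ is generated by vectors $\pm w_j$. The facets of these cones therefore lie in hyperplanes $\{t_i=t_j\}$.

Let $[v,v+e]$ be an edge of $D$, and suppose that $e^\perp$ is none of these hyperplanes. Let $\mu$ be the uniform distribution on the unit ball of $e^\perp$, and let $\mu_\varepsilon$ be its translate by $\varepsilon e$. By (2.2), $d(\mu,\mu_\varepsilon)\ge\|e\|$ for all $\varepsilon>0$.

Each $t_i-t_j$, $i\ne j$, is nonconstant on $e^\perp$, and so has a bounded density under $\mu$. Two translates of $K$ that differ by $\varepsilon e$ coincide outside $s$ slabs of width $O(\varepsilon)$ parallel to the facets of $K$. Hence $\kappa_K(\mu,\mu_\varepsilon)=O(\varepsilon)$ for all $K\in\mathcal K$, contradicting (i).

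Thus every wall of the normal fan of $D$ lies in a hyperplane $\{t_i=t_j\}$. This means that $Q$ is of Lovász type. Finally, $\beta\ne0$ by Lemma 2.6(a). □

We say that $W$ is in *general position* if any $s$ of its columns are linearly independent.

**Corollary 2.9.** *Let $W$ be in general position. Then $R\not\equiv0$. Case (III) holds if $\bar m=s+1$, and case (II) holds if $\bar m\ge s+2$.*

*Proof.* Every edge of $D$ lies in exactly $s-1$ facets. For a set $I$ of $s-1$ column indices, let $\omega_I$ be the image of Lebesgue measure on $\mathbb R^{s-1}_+$ under $(t_j)_{j\in I}\mapsto\sum_{j\in I}t_jW_j$.

Across the normal cone of an edge, $\nabla Q$ jumps by the edge vector. So the Laplacian of $Q$ is

$$\Delta Q=\sum_I\lambda_I\omega_I.\tag{2.13}$$

Here $\lambda_I$ is the length of the edge lying in the facets indexed by $I$, multiplied by the $(s-1)$-volume of the parallelepiped spanned by the corresponding columns. If there is no such edge, $\lambda_I=0$.

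We have $\prod_{j\in I}(W_j^T\nabla)\,\omega_I=\delta_0$. Applying $L(\partial)$ to (2.13) therefore gives

$$\|\xi\|^2R(\xi)=\sum_I\frac{\lambda_I}{\prod_{j\in I}W_j^T\xi}.\tag{2.14}$$

(A decomposition of $R$ over the edges appears in [2, Theorem 5.4].)

Multiply (2.14) by $\prod_{j\in I}W_j^T\xi$, and let $\xi$ tend to a nonzero vector orthogonal to these columns. By general position, no other column is orthogonal to that vector, so the right-hand side tends to $\lambda_I$. Thus $R$ determines all the $\lambda_I$ linearly, and in particular $R\not\equiv0$. Since $k=\bar m$, Theorem 2.7 applies. □

The counterexamples in case (II) vary both measures. The next result keeps one of them fixed.

**Proposition 2.10.** *Suppose that case (II) holds, and let $\mu\in\mathcal M_1$.*

(a) *If $D$ is a simple polytope or $\mu$ has a density, then $d(\mu_n,\mu)\to0$ if and only if $\kappa(\mu_n,\mu)\to0$.*

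(b) *If $\mu$ has a density bounded away from zero on some ball, then there are $\tilde\mu_N\in\mathcal M_1$ and a constant $c>0$, depending on $\mu$, such that $d_N=d(\mu,\tilde\mu_N)$ is positive, tends to zero, and satisfies*

$$\kappa(\mu,\tilde\mu_N)\ge c\,d_N\log(1/d_N).$$

*Proof.* (a) One direction is (1.4). Suppose $d(\mu_n,\mu)\to0$, and fix $i$. Let $H_n$ and $H$ be the distribution functions of $-B_i^{-1}z$ under $\mu_n$ and $\mu$. By Lemma 2.3, $H_n\to H$ weakly.

The marginal distribution functions $H_{nj}$ converge uniformly to $H_j$. If $\mu$ has a density, this holds because the $H_j$ are continuous. If $D$ is simple, the rows of $B_i^{-1}$ are parallel to the edges at $v_i$, and it follows from (2.2).

By Sklar's theorem [10], $H_n=c_n(H_{n1},\dots,H_{ns})$, where the copulas $c_n:[0,1]^s\to[0,1]$ are $1$-Lipschitz for the $\ell_1$-norm. Every subsequence has a further subsequence along which $c_n$, and hence $H_n$, converges uniformly. The limit is right-continuous and agrees with $H$ at the continuity points of $H$, so it equals $H$. Thus $\kappa_{K_i}(\mu_n,\mu)\to0$.

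(b) Translate the ball to the origin, and choose $i$ with $1_{K_i}\notin\mathcal L$. In the proof of Theorem 2.2(b) for this function, replace each atom of $\tau$ by a uniform distribution on a small closed ball inside its chamber. The argument is unchanged.

Take $r=r_0\rho^{-N}$ in (2.4), with $r_0$ small. Then $\mu_N-\nu_N$ is supported in the given ball and has a density bounded in absolute value by $C\rho^{Ns}$. Hence

$$\tilde\mu_N=\mu+\varepsilon_N(\mu_N-\nu_N),\qquad\varepsilon_N=c\rho^{-Ns},$$

is a probability measure if $c$ is small. We have $\kappa(\mu,\tilde\mu_N)\ge c\varepsilon_N$ and $0<d_N\le C\varepsilon_N/N$. Since $t\log(1/t)$ is increasing near $0$, it follows that $d_N\log(1/d_N)\le C\varepsilon_N$ for large $N$. □

*Example 2.11.* In Example 1.1, take the standard frame. Before the extra column is added, (2.10) gives $\beta=-3+(3+\theta)=\theta$. So the model is of type (I) for $\theta=0$ and of type (III) for $0<\theta<1$.

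The extra column cuts off the vertex $(1,-1)^T$ of $D$ and makes $k=4$. Formula (2.14) holds for every polygon, since its derivation only requires each edge to lie in exactly $s-1$ facets. Only one of its terms has a pole along $\xi_1=\xi_2$, so $R\not\equiv0$. The model is of type (II), and Proposition 2.10(a) applies.

The next example shows that, for nonsimple $D$, the simplicial cones of [14] can behave differently from the normal cones used in [15].

*Example 2.12.* Let $W$ have the columns $\{-1,1\}^s$, each with cost $1$. Then $Q=\|\cdot\|_\infty$, the polytope $D$ is the cross-polytope, and $k=2^{s-1}$.

By (2.5), the reflection $z\mapsto-z$ multiplies $\Phi$ by $(-1)^s$. Since $\nabla Q$ is odd, we get $R\equiv0$ for even $s$, in agreement with [5].

Let $s$ be odd, and let $N_i=\{z:z_i\ge|z_j|\text{ for all }j\}$. Then $\partial_iQ=1_{N_i}-1_{-N_i}$, while

$$1_{N_i}+1_{-N_i}=\prod_{j\ne i}\big(1_{\{z_i\ge z_j\}}+1_{\{z_i\ge-z_j\}}-1\big).$$

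Up to sign, each term in the expansion of this product is $\partial_iQ_F$ for a simplicial face $F$. Hence $1_{\pm N_i}\in\mathcal L$, and $d$ is equivalent to the discrepancy over translates of the normal cones $\pm N_i$.

At the $i$th unit vector, $\Phi(1_{N_i})$ equals $\int_{N_i}e^{-z_i}dz>0$. So $R\not\equiv0$ by (2.7). The model is of type (III) for $s=3$ and of type (II) for odd $s\ge5$. In the latter case, the whole loss in (1.4) comes from subdividing the normal cones.

## 3. Applications to optimal solutions

In this section $A$ is the identity matrix. Call $(g,X,\lambda)$ *admissible* if $\lambda>0$, the function $g-\frac\lambda2\|\cdot\|^2$ is finite and convex, and $X$ is nonempty, closed and convex. Problem (1.1) then has a unique solution $x_\mu$.

The following fact is a standard consequence of strong convexity and proximal regularization. We record it because it translates §2 into statements about decisions.

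**Proposition 3.1.** *For all $\mu,\nu\in\mathcal M_1$,*

$$d(\mu,\nu)=\sup\{\lambda\|x_\mu-x_\nu\|:(g,X,\lambda)\text{ admissible}\}.$$

*Proof.* Adding the quadratic growth inequalities at the two minimizers gives

$$\lambda\|x_\mu-x_\nu\|^2\le(Q_\mu-Q_\nu)(x_\nu)-(Q_\mu-Q_\nu)(x_\mu)\le d(\mu,\nu)\|x_\mu-x_\nu\|.$$

Conversely, let $Q_\mu$ and $Q_\nu$ be differentiable at $\zeta$. Take $X=\mathbb R^s$ and $g(x)=\frac\lambda2\|x-\zeta\|^2$. Then $\lambda(\zeta-x_\mu)\in\partial Q_\mu(x_\mu)\subset-D$. As $\lambda\to\infty$, we get $x_\mu\to\zeta$ and $\lambda(\zeta-x_\mu)\to\nabla Q_\mu(\zeta)$. The same holds for $\nu$. Hence

$$\lambda\|x_\mu-x_\nu\|\to\|\nabla Q_\mu(\zeta)-\nabla Q_\nu(\zeta)\|,$$

and it remains to take the supremum over $\zeta$. □

For models of type (III), closeness in $\kappa$ is therefore necessary and sufficient, up to constants, for accurate decisions in all admissible problems. For every other model, all admissible decisions can be arbitrarily accurate in this sense while $\kappa$ stays bounded away from zero.

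We now change the recourse costs. If $D$ is simple, all cost vectors near $q$ have the same optimal bases and hence the same distance $\kappa$. One might expect their subgradient distances to be comparable too. For $W$ in general position, this happens only in the trivial case. Primes refer to a second cost vector $q'$.

**Theorem 3.2.** *Let $s\ge2$, let $W$ be in general position and satisfy (A1), and let both $q$ and $q'$ satisfy (A2) and (A3).*

(a) *If $q'=\gamma q+W^Tu$ for some $\gamma>0$ and $u\in\mathbb R^s$, then $d'=\gamma d$.*

(b) *Otherwise there are distinct points $u^+,u^-$ and, for every $N$, measures $\mu_N,\nu_N$ supported on at most $CN$ points, with the following properties.*

- *Under the costs $q$, every admissible problem satisfies $\|x_{\mu_N}-x_{\nu_N}\|\le C/(\lambda N)$.*
- *Under the costs $q'$, the problem with $g=\frac12\|\cdot\|^2$ and $X=\mathbb R^s$ has the solution $u^+$ for $\mu_N$ and the solution $u^-$ for $\nu_N$.*

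*In particular, in case (b) no estimate $d'\le\omega(d)$ with $\omega(0+)=0$ holds.*

*Proof.* In (a) we have $Q'(z)=\gamma Q(z)+u^Tz$, which gives the assertion.

For (b), suppose that all partial derivatives of $Q'$ belong to $\mathcal L$. By (2.7), there is a matrix $M$ with

$$R'(\xi)\,\xi=R(\xi)\,M\xi.$$

Since $R\not\equiv0$ by Corollary 2.9, the vector $M\xi$ is a multiple of $\xi$ for all $\xi$ in a dense set. Hence $M$ is $\gamma$ times the identity for some real $\gamma$, and $R'=\gamma R$.

The proof of Corollary 2.9 now gives $\lambda_I'=\gamma\lambda_I$ for every $I$. In particular $\gamma>0$. By (2.13), the function $Q'-\gamma Q$ is harmonic. It is also positively homogeneous of degree one, so it equals $u^Tz$ for some $u$. Evaluating at the columns of $W$ gives $q'=\gamma q+W^Tu$, contrary to the assumption.

Thus some $f=\partial_jQ'$ is not in $\mathcal L$. Carry out the construction (2.4) for this $f$, choosing $\mathcal H$ so that $\nabla Q'$ is constant on its chambers. The first property follows from Proposition 3.1.

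Put $u^\pm=\int\nabla Q'\,d\tau^\pm\in D'$. These points are distinct because $\int f\,d\tau\ne0$. Let $U$ be an open ball centered at $0$ that contains $D'$. Choose $r$ in (2.4) so large that, for every atom $z$, the set $z-U$ lies in a single chamber. On $U$, the functions $Q'_{\mu_N}$ and $Q'_{\nu_N}$ are then affine with gradients $-u^+$ and $-u^-$. After adding $\frac12\|x\|^2$, their minimizers are $u^+$ and $u^-$. □

For $W$ in general position with $\bar m\ge s+2$, the cost vectors near $q$ thus give an $(\bar m-s-1)$-parameter family of pairwise incomparable metrics. If $D$ is simple, Proposition 2.10(a) shows that they nevertheless all have the same convergent sequences as $\kappa$.

*Remark 3.3.* The reverse inequality in case (III) concerns the global distance (1.3). The counterexamples apply equally to the local distances $d(\mu,\nu;U)$ of [14], which are bounded by $d$. In case (II), Proposition 2.10(b) shows that at least a logarithm is lost at every measure with a density bounded away from zero on a ball. We do not determine the exact modulus at such a fixed measure.
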